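\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmo}{\mathbf{m}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{The Limits of Stepsize Scheduling in Hindsight\\ under Gaussian Gradient Noise}
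\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The locally optimal stepsize of Yehudai et al.\ brings the squared gradient norm of a smooth non-convex function below $\epsilon$ in $O(\epsilon^{-2})$ steps of SGD. We ask how much better the \emph{globally} optimal schedule can be, when it is chosen knowing the objective and all past and future noise. For additive, i.i.d., isotropic Gaussian noise in dimension $d$, we show that its worst-case complexity on smooth Lipschitz objectives is $\min\{d,\epsilon^{-2}\}$ up to logarithmic factors, for small $\epsilon$ and with the other problem parameters fixed. The lower bound uses one function for all real stepsize sequences. It also allows heavy-ball momentum coefficients that are tuned in hindsight, provided their absolute values stay bounded away from one. When $d\gtrsim\epsilon^{-2}\log(1/\epsilon)$, the locally optimal stepsize is therefore within a constant factor of the best schedule in the worst case. When $d\lesssim1/\epsilon$, it loses a factor of $1/\epsilon$, up to logarithms.
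\end{abstract}

\section{Introduction}

The learning rate of stochastic gradient descent (SGD) can be set in many ways: by a fixed schedule, by statistics of past gradients, by line search, or by optimizing the whole sequence through repeated runs \citep{maclaurin}. All of these produce one real number per iteration. A limit on what any such sequence can achieve is thus a limit on all of them.

\citet{yehudai} base their GLyDER scheduler on the stepsize that maximizes the decrease promised by the descent lemma along the current stochastic gradient. For an $L$-smooth objective with initial gap $R$ and noise variance $\sigma^2$, they prove that this rule reaches squared gradient norm $\epsilon\le\sigma^2$ in $O(LR\sigma^2/\epsilon^2)$ steps. The rule looks only one step ahead, and such rules can be far from optimal over a long run \citep{wu}. It is natural to ask whether planning further ahead would improve the guarantee.

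The known matching lower bounds leave this open for the simplest noise model. Those of \citet{drori} restrict how the stepsize is chosen. That of \citet{arjevani} permits any stepsize, but its noise inspects the current iterate and erases the one coordinate that would lead to progress.

We study noise that is Gaussian, isotropic and independent of the iterate, and we place no restriction on the stepsizes. Our contributions are the following.

\begin{itemize}[leftmargin=4ex]
\item We construct a smooth function on which, with high probability, \emph{every} stepsize sequence needs
\[
\Omega\big(\min\{LR\sigma^2/\epsilon^2,\ d/\log d\}\big)
\]
steps (Theorem~\ref{thm:lower}). This includes heavy-ball momentum with any coefficients in $[-\beta,\beta]$. We assume that $LR/\epsilon$ exceeds a constant, and that the noise dominates in the sense that $(1-\beta)\sigma^2/\epsilon\gtrsim\log^4(LR/\epsilon)$.

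\item We show that the dependence on $d$ is correct up to logarithms for objectives with Lipschitz constant $O(\sigma)$. On these, a scheduler that knows the objective needs only $O(d\log(LR/\epsilon))$ steps (Theorem~\ref{thm:upper}).

\item Under the same assumptions, we compare this with the locally optimal rule, whose complexity is $\Theta(\frac{LR}{\epsilon}\min\{d,\sigma^2/\epsilon\})$. This gives the worst-case cost of its short horizon in every dimension $d\ge3$, up to logarithms (Corollary~\ref{cor:compare}).
\end{itemize}

\subsection{Related work}

Throughout, $\epsilon$ bounds the \emph{squared} gradient norm. Our $\epsilon^{-2}$ is the rate that many of the papers below write as $\epsilon^{-4}$.

\paragraph{Lower bounds for non-convex SGD.}
The closest work is \citet{drori}, who match the upper bound of \citet{ghadimilan} in two settings. In the first, the stepsize is a deterministic function of inner products among the iterates and stochastic gradients, and the hard function is built for that rule. In the second, the noise is Gaussian and the objective is a convex quadratic, but the stepsizes belong to restricted families. Neither covers exact line search, general randomized rules, or a schedule tuned to the objective. Our bound covers all three.

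\paragraph{Oracle lower bounds.}
\citet{arjevani} prove an $\Omega(LR\sigma^2/\epsilon^2)$ bound for all zero-respecting methods, a much larger class than ours, using position-dependent noise in dimension $O(LR/\epsilon)$. If the stochastic gradients must be mean-squared smooth, their bound drops to order $\epsilon^{-3/2}$, which variance reduction attains \citep{fang}. Additive noise is mean-squared smooth. As far as we know, $\epsilon^{-3/2}$ was the best lower bound for unrestricted stepsizes with such oracles, and we raise it to the optimal $\epsilon^{-2}$. Recently, \citet{zhou} and \citet{ou} obtained tight or nearly tight noiseless bounds in fixed dimension. They also use multiscale constructions, but these work by hiding a descent path from the algorithm. Nothing is hidden from our scheduler.

\paragraph{Greedy and optimized schedules.}
Locally optimal learning rates were studied by \citet{schaul}. \citet{wu} compare them with optimized schedules on noisy quadratics. \citet{highline} analyze, in high dimension, idealized rules that greedily reduce either the loss or the distance to the solution. For convex problems, \citet{ma} and \citet{ye} bound the acceleration available to predetermined schedules, and \citet{grimmer} give exact worst-case bounds for SGD. In these three papers the hard function depends on the schedule.

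\section{The Power of Stepsizes Chosen in Hindsight}\label{sec:results}

We first state the lower bound, and then show that its dependence on the dimension is nearly tight.

\paragraph{Problem formulation.}
Let $d\ge3$. The objective $f:\reals^d\to\reals$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz, and the starting point satisfies $f(\bx_0)-\inf f\le R$. A point is \emph{$\epsilon$-stationary} if $\norm{\nabla f(\bx)}^2\le\epsilon$. We consider the iteration
\begin{equation}\label{eq:sgd}
\bg_t=\nabla f(\bx_t)+\bxi_t,\qquad \bmo_t=\beta_t\bmo_{t-1}+\bg_t,\qquad \bx_{t+1}=\bx_t-\eta_t\bmo_t,
\end{equation}
where $\bmo_{-1}=0$ and $\bxi_0,\bxi_1,\dots$ are i.i.d.\ $\mathcal N(0,\frac{\sigma^2}{d}I_d)$. Plain SGD is the case $\beta_t=0$. Logarithms are natural, and we abbreviate
\[
N=LR/\epsilon,\qquad S=\sigma^2/\epsilon .
\]
The \emph{locally optimal rule} is plain SGD with $\eta_t=\inner{\nabla f(\bx_t),\bg_t}/(L\norm{\bg_t}^2)$. By Theorem~2.3 of \citet{yehudai}, it satisfies
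\begin{equation}\label{eq:glyder}
\min_{t\le T}\E\norm{\nabla f(\bx_t)}^2\le\frac{2LR}{T}+\sigma\sqrt{\frac{2LR}{T}},
\end{equation}
so it needs $O(NS)$ steps when $S\ge1$.

\subsection{A Lower Bound for All Schedules}

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $L,R,\sigma,\epsilon>0$ and $\beta\in[0,1)$ satisfy
\begin{equation}\label{eq:regime}
N\ge C\qquad\text{and}\qquad(1-\beta)S\ge C\log^4N .
\end{equation}
Then there are an $L$-smooth, $\sigma$-Lipschitz function $f:\reals^d\to\reals$ and a point $\bx_0$ with $f(\bx_0)-\min f\le R$, both depending only on $d,L,R,\epsilon$, for which the following holds with probability at least $1-1/d$. Simultaneously for all sequences $\eta_t\in\reals$ and $\beta_t\in[-\beta,\beta]$, the iterates \eqref{eq:sgd} satisfy
\[
\norm{\nabla f(\bx_t)}^2>\epsilon\qquad\text{for every }\ t\le c\min\Big\{\frac{LR\sigma^2}{\epsilon^2},\ \frac{d}{\log d}\Big\}.
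\]
\end{theorem}

Section~\ref{sec:instance} describes the construction, and Appendix~\ref{app:lower} completes the proof. We note several consequences.

\begin{itemize}[leftmargin=*]
\item The event in the theorem depends only on the noise. The stepsizes may therefore be negative, unbounded, randomized, or computed from $f$ and from future noise.

\item Fix $L,R,\sigma,\beta$. For all large $T$, the choice $\epsilon=\sigma\sqrt{cLR/T}$ satisfies \eqref{eq:regime}. Hence, in dimension $d\gtrsim T\log T$, no scheduler improves the leading term of \eqref{eq:glyder} by more than a universal factor.

\item Mini-batches of size $n$ replace $\sigma^2$ by $\sigma^2/n$. As long as \eqref{eq:regime} holds for this variance, the theorem applies to the practical GLyDER scheduler on top of SGD or heavy-ball momentum, whatever smoothness estimate or averaging of stepsizes it uses.

\item Each $\bg_t$ is the gradient of the $L$-smooth sample loss $f(\bx)+\inner{\bxi_t,\bx}$. In high dimension, tuning the learning rate thus cannot reproduce the $\epsilon^{-3/2}$ rate that variance reduction obtains by evaluating a sample twice.
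\end{itemize}

\subsection{The Role of the Dimension}

In low dimension, a scheduler that knows $f$ can use the noise to steer toward a target. The next theorem uses the distance-minimizing stepsize, called the idealized Polyak stepsize by \citet{highline}. Its proof follows the analysis of the randomized Kaczmarz method \citep{strohmer}.

\begin{theorem}\label{thm:upper}
Let $f$ be $L$-smooth and $M$-Lipschitz with $f(\bx_0)-\inf f\le R$, and let $N\ge1$. There is a point $\bx^\circ$, depending only on $f,\bx_0,\epsilon$, such that plain SGD with $\eta_t=\inner{\bx_t-\bx^\circ,\bg_t}/\norm{\bg_t}^2$ satisfies
\[
\E\norm{\nabla f(\bx_T)}^2\le\epsilon\qquad\text{for all }\ T\ge\pi d\,(1+M^2/\sigma^2)\log(4N).
\]
\end{theorem}

The locally optimal rule also gains from low dimension, but by much less.

\begin{proposition}\label{prop:local}
The locally optimal rule satisfies $\min_{t<T}\E\norm{\nabla f(\bx_t)}^2\le6dLR/T$. Conversely, if $N,S\ge4$, there is an $L$-smooth, $\sigma$-Lipschitz function with initial gap $R$ on which, with probability at least $3/4$, none of its iterates with $t\le N\min\{d,S\}/640$ is $\epsilon$-stationary.
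\end{proposition}

To compare the two, consider all $L$-smooth, $\sigma$-Lipschitz functions on $\reals^d$ with initial gap at most $R$. Let $T_{\rm local}$ be the least $T$ such that, on each of them, the locally optimal rule visits an $\epsilon$-stationary point within $T$ steps with probability at least $1/2$. Define $T_{\rm hindsight}$ in the same way, with $\eta_t\in\reals$ and $\beta_t\in[-\beta,\beta]$ chosen after seeing $f$ and all of the noise.

\begin{corollary}\label{cor:compare}
Under \eqref{eq:regime}, and up to universal constant factors,
\[
T_{\rm local}\asymp\min\{Nd,\,NS\},\qquad
\min\Big\{\frac d{\log d},\,NS\Big\}\lesssim T_{\rm hindsight}\lesssim\min\{d\log N,\,NS\}.
\]
\end{corollary}

These three statements are proved in Appendices~\ref{app:upper} and~\ref{app:local}. Up to logarithms, the ratio $T_{\rm local}/T_{\rm hindsight}$ is $N$ for $d\le S$, and $NS/d$ for $S\le d\le NS$. It is bounded by a constant once $d/\log d\ge NS$.

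\section{The Hard Instance}\label{sec:instance}

Write $\bx=(u,\by)\in\reals\times\reals^{d-1}$. Our function depends only on $u$ and $\rho=\norm{\by}$. In high dimension the noise is nearly orthogonal to $\by$ and to the $u$-axis, so its main effect is to add $\eta^2\sigma^2$ to $\rho^2$. This is the familiar correction term in high-dimensional limits of SGD \citep{benarous}. We turn it into an obstacle for steps of every length.

The idea is to surround the near-stationary points by nested convex surfaces, each shaped like a spindle around the $u$-axis. A line tangent to a convex surface does not cross it. Most of our surfaces are \emph{gates}, on which the gradient is exactly tangent except near the two tips. The tips are sharply curved, so a step taken there advances by only $O(1/\sigma^2)$.

The objective must still decrease inward on the sides of the spindles, and we confine this decrease to thin layers between the gates. At distance $\rho$ from the axis, a step from such a layer can advance by roughly $\rho/\sigma^2$. The layers must therefore become thicker and rarer as $\rho$ grows, which leads to a construction with many scales.

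\subsection{A Terraced Objective}

Fix an integer $K\ge1$. For $k=1,\dots,K$ put
\[
P_k=4^k,\qquad b_k=\frac{P_k}{64}\Big(2^{-k}+\frac1K\Big),\qquad\text{and let }A=P_K .
\]
Let $H(\rho)=\rho^2/2$ for $\rho\le1$ and $H(\rho)=\rho-1/2$ for $\rho\ge1$. To a point $\bx=(u,\by)$ we associate
\[
\ell=\max\{1,\rho\},\qquad v=A+H(\rho),\qquad(u,v)=(r\sin\theta,\ r\cos\theta),
\]
with $r>0$ and $|\theta|<\pi/2$. The spindles are the level sets of $r$. We call $\{2A\le r\le3A\}$ the \emph{shell}.

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $\chi'\le2$. We define staircase approximations of the identity. Let $s_0(r)=r$. For $k\ge1$, let $s_k(r)=r$ outside $[2A,3A]$, and on each interval $[iP_k,(i+1)P_k]\subseteq[2A,3A]$ with integer $i$ let
\[
s_k(r)=r+\big((i+\tfrac12)P_k-r\big)\,\chi\big(\dist(r,P_k\mathbb Z)/b_k\big).
\]
The hard function is $f_K(\bx)=F(u,v)$, where
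\begin{equation}\label{eq:F}
F=\frac A4\sin\theta+r+\sum_{k=1}^K\big(s_k(r)-s_{k-1}(r)\big)\chi(U_k),
\qquad U_k=\frac{s_k(r)\cos\theta-A}{200P_k}.
\end{equation}
At distance of order $P_k$ from the axis, the sum replaces $r$ by $s_k(r)$. The switch $U_k$ depends on $r$ only through $s_k(r)$. This keeps the gradient tangent to the gates even where one scale gives way to the next.

\begin{lemma}\label{lem:function}
There is a universal constant $C_0\ge1$ such that:
\begin{enumerate}[label=(\alph*)]
\item $f_K$ attains its minimum, and $f_K(\bx_0)-\min f_K\le4A$ for $\bx_0=(-3A,0)$.
\item $\norm{\nabla f_K(\bx)}>1/60$ whenever $r(\bx)\ge2A$.
\item For all $\bx$ and $\bar\bx$, we have $\norm{\nabla f_K(\bx)}\le C_0K$ and
\[
\norm{\nabla f_K(\bar\bx)-\nabla f_K(\bx)}\le C_0\min\{1,K^2/\ell(\bx)\}\,\norm{\bar\bx-\bx}.
\]
\end{enumerate}
\end{lemma}

The lemmas of this section are proved in Appendix~\ref{app:instance}.

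\subsection{The Progress of a Single Step}

We measure progress by the total thickness of the gates that have been passed. With $|\cdot|$ denoting Lebesgue measure, let
\[
\Gcal=\{r\in[2A,3A]:\dist(r,P_k\mathbb Z)>4b_k\text{ for }k=1,\dots,K\},\qquad
\Phi(r)=|\Gcal\cap[r,\infty)|.
\]
The function $\Phi$ is nonincreasing and $1$-Lipschitz. Since $\sum_k8b_k/P_k\le1/4$,
\begin{equation}\label{eq:Phi}
\Phi(r)=0\ \text{ for }r\ge3A,\qquad\Phi(r)\ge3A/4\ \text{ for }r\le2A .
\end{equation}

The next lemma is deterministic. It allows the gradient to be evaluated at a displaced point $\bar\bx$, which we need for momentum.

\begin{lemma}\label{lem:step}
There are universal constants $C_1\ge3000C_0$ and $C_2$ such that the following holds when $B\ge1$ and $\sigma\ge C_1BK^2$. Let $\bx=(u,\by)$, $\bar\bx$, $\bxi\in\reals^d$ and $\lambda\in\reals$ satisfy $\norm{\bar\bx-\bx}\le B\sigma|\lambda|$ and $\norm{\bxi}\ge0.6\sigma$. Suppose that the projection of $\bxi$ onto $\reals\times\spn(\by)$ has norm at most $\kappa$, where $\kappa\le\sigma/3000$. Then $\bx'=\bx-\lambda(\nabla f_K(\bar\bx)+\bxi)$ satisfies
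\[
\Phi(r(\bx'))-\Phi(r(\bx))\le\frac{C_2+3200A\kappa^2}{\sigma^2}.
\]
\end{lemma}

\subsection{Knowledge of Future Noise}

If $\by_t$ were independent of $\bxi_t$, then $\kappa^2$ would be of order $\sigma^2/d$. A scheduler that sees the future can align $\by_t$ with $\bxi_t$. Using only the fact that $\by_t$ lies in the span of earlier noise gives $\kappa^2\lesssim t\sigma^2/d$, and a lower bound of order just $\sqrt d$.

To do better, we use that the iteration stores only two vectors, so it cannot be well aligned at many steps. Call a sequence of subspaces $V_t\subseteq\reals^{d-1}$ \emph{admissible} if
\[
V_0=\{0\},\qquad\dim V_t\le2,\qquad V_{t+1}\subseteq V_t+\spn(\bxi_t^{\by}),
\]
where the superscript $\by$ denotes the last $d-1$ coordinates.

\begin{lemma}\label{lem:noise}
There is a universal $c_1>0$ such that, if $1\le T\le c_1d/\log d$ and $T$ is a power of two, the following hold together with probability at least $1-1/d$.
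\begin{enumerate}[label=(\alph*)]
\item $\norm{\bxi_t}\ge0.6\sigma$ for all $t<T$, and $\norm{\sum_{t<T}w_t\bxi_t}\le2\sigma\norm{\bw}$ for all $\bw\in\reals^T$.
\item For every admissible sequence, the norms $\kappa_t$ of the projections of $\bxi_t$ onto $\reals\times V_t$ satisfy $\sum_{t<T}\kappa_t^2\le(\sigma/3000)^2$.
\end{enumerate}
\end{lemma}

\subsection{Momentum}

Heavy-ball methods are often analyzed through an auxiliary sequence that takes plain gradient steps (e.g., \citealp{heavyball}). We define its weights backward in time, which works for arbitrary stepsizes. Fix a horizon $n$, and set
\[
\lambda_n=0,\qquad\lambda_t=\eta_t+\beta_{t+1}\lambda_{t+1}\quad(t<n),\qquad\tilde\bx_t=\bx_t-\lambda_t\beta_t\bmo_{t-1}.
\]
Then $\tilde\bx_{t+1}=\bx_t-(\eta_t+\beta_{t+1}\lambda_{t+1})\bmo_t=\bx_t-\lambda_t\bmo_t$, and so
\begin{equation}\label{eq:virtual}
\tilde\bx_0=\bx_0,\qquad\tilde\bx_{t+1}=\tilde\bx_t-\lambda_t\big(\nabla f(\bx_t)+\bxi_t\big),\qquad\tilde\bx_n=\bx_n .
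\end{equation}
The displacement $\bx_t-\tilde\bx_t$ is proportional to $\lambda_t$, as Lemma~\ref{lem:step} requires. The weights depend on the future, but Lemma~\ref{lem:noise} holds for all choices at once.

\section{Discussion and Future Work}

Under isotropic Gaussian noise, the worst-case value of planning a schedule is governed by the dimension. In the regime \eqref{eq:regime}, hindsight gains at most a constant over the locally optimal rule once the dimension exceeds the length of the run by a logarithmic factor. In much smaller dimension it gains a polynomial factor on Lipschitz objectives, although our rule for doing so needs to know the objective.

Several questions remain. Our bounds on $T_{\rm hindsight}$ differ by up to a factor of $\log d\cdot\log N$, and the upper bound uses a Lipschitz assumption. The lower bound does not cover nearly noiseless problems, or momentum whose memory $1/(1-\beta)$ exceeds a constant times $S/\log^4N$. It also concerns only the iterates of \eqref{eq:sgd}. It would be interesting to treat Nesterov momentum, fixed averages of the iterates, and coordinate-wise methods such as Adam.

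\appendix

\section{Proofs from Section~\ref{sec:results}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The unscaled instance.}
Run \eqref{eq:sgd} on $f_K$ from $\bx_0=(-3A,0)$. Put $B=3/\sqrt{1-\beta}$ and assume that $\sigma\ge C_1BK^2$. We claim that with probability at least $1-1/d$, every run satisfies
\begin{equation}\label{eq:claim}
r(\bx_n)>2A\qquad\text{for all }\ n\le\min\Big\{\frac{A\sigma^2}{2C_2},\ \frac{c_1d}{2\log d}\Big\}.
\end{equation}
Since $r(\bx_0)=\sqrt{10}A$, this is clear when $c_1d/\log d<1$. Otherwise, let $T$ be the largest power of two not exceeding $c_1d/\log d$, and work on the event of Lemma~\ref{lem:noise}. Fix any sequences $\eta_t,\beta_t$ and any $n$ as in \eqref{eq:claim}. Note that $n\le T$.

The $\by$-part of $\nabla f_K(\bx_t)$ is a multiple of $\by_t$. By \eqref{eq:sgd}, the sequence $V_t=\spn(\by_t,\bmo_{t-1}^{\by})$ is therefore admissible. Moreover, $V_t$ contains the $\by$-part of the point $\tilde\bx_t$ in \eqref{eq:virtual}.

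Next, $\bmo_t=\sum_{j\le t}(\beta_{j+1}\cdots\beta_t)\bg_j$. For $t<T$, Lemmas~\ref{lem:noise}(a) and~\ref{lem:function}(c) give
\[
\norm{\bmo_t}\le\frac{2\sigma}{\sqrt{1-\beta^2}}+\frac{C_0K}{1-\beta}\le B\sigma ,
\]
because $C_0K\le\sigma\sqrt{1-\beta}$. Hence $\norm{\bx_t-\tilde\bx_t}\le B\sigma|\lambda_t|$.

We can now apply Lemma~\ref{lem:step} to each step of \eqref{eq:virtual}, with $\bx=\tilde\bx_t$, $\bar\bx=\bx_t$ and $\kappa=\kappa_t$. Summing over $t<n$, and using $\Phi(r(\bx_0))=0$ and Lemma~\ref{lem:noise}(b), we get
\[
\Phi(r(\bx_n))\le\frac{C_2n}{\sigma^2}+\frac{3200A}{3000^2}<\frac{3A}4 .
\]
By \eqref{eq:Phi}, this proves \eqref{eq:claim}.

\paragraph{Rescaling.}
Let $a=60\sqrt\epsilon$ and $\mu=L/C_0$. Choose the largest $K$ for which $A=4^K\le N/(14400C_0)$. If $C$ is large enough, then $1\le K\le\log N$, and $A\ge N/(57600C_0)$. Define
\[
f(\bx)=\frac{a^2}{\mu}f_K\Big(\frac{\mu\bx}{a}\Big),\qquad\bx_0=\frac a\mu(-3A,0).
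\]
By Lemma~\ref{lem:function}, $f$ is $L$-smooth and its initial gap is at most $4Aa^2/\mu\le R$. Its Lipschitz constant is at most $aC_0K$, which is at most $\sigma$ by \eqref{eq:regime}.

The map $\bx\mapsto\mu\bx/a$ turns a run on $f$ into a run on $f_K$ with stepsizes $\mu\eta_t$, the same $\beta_t$, and noise level $\tilde\sigma=\sigma/a=\sqrt S/60$. For large $C$, condition \eqref{eq:regime} gives $\tilde\sigma\ge C_1BK^2$. Thus \eqref{eq:claim} applies, and $A\tilde\sigma^2$ is at least a universal multiple of $NS$. By Lemma~\ref{lem:function}(b), all the iterates concerned have $\norm{\nabla f}>a/60=\sqrt\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix a point $\bx$ and a unit vector $\be$, and let $\bg=\nabla f(\bx)+\bxi$. A symmetric random variable $X$ satisfies $\E|x+X|\ge\max\{|x|,\E|X|\}$ for every real $x$. Together with Cauchy--Schwarz, this gives
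\begin{equation}\label{eq:angle}
\E\frac{\inner{\be,\bg}^2}{\norm{\bg}^2}\ge\frac{(\E|\inner{\be,\bg}|)^2}{\E\norm{\bg}^2}
\ge\frac{\max\{\inner{\be,\nabla f(\bx)}^2,\ 2\sigma^2/(\pi d)\}}{\norm{\nabla f(\bx)}^2+\sigma^2}.
\end{equation}

Let $\bx^\circ$ minimize the coercive function $f(\bx)+\frac{\sqrt\epsilon}2\norm{\bx-\bx_0}$. Then $\norm{\nabla f(\bx^\circ)}\le\sqrt\epsilon/2$ and $\norm{\bx^\circ-\bx_0}\le2R/\sqrt\epsilon$. The stated stepsize gives
\[
\norm{\bx_{t+1}-\bx^\circ}^2=\norm{\bx_t-\bx^\circ}^2-\inner{\bx_t-\bx^\circ,\bg_t}^2/\norm{\bg_t}^2 .
\]
By \eqref{eq:angle}, each step multiplies the expected squared distance by at most $1-\gamma$, where $\gamma=2\sigma^2/(\pi d(M^2+\sigma^2))$. Therefore
\[
\E\norm{\nabla f(\bx_T)}^2\le\frac\epsilon2+2L^2\,\E\norm{\bx_T-\bx^\circ}^2\le\frac\epsilon2+8N^2\epsilon\,e^{-\gamma T}.
\]
This is at most $\epsilon$ once $\gamma T\ge2\log(4N)$. \qed

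\subsection{Proofs of Proposition~\ref{prop:local} and Corollary~\ref{cor:compare}}\label{app:local}

When $\be$ is parallel to $\nabla f(\bx)$, the right-hand side of \eqref{eq:angle} is at least $1/(1+\pi d/2)\ge1/(3d)$. By the descent lemma, the locally optimal step lowers $f$ by at least $\inner{\nabla f(\bx_t),\bg_t}^2/(2L\norm{\bg_t}^2)$. The expectation of this quantity is at least $\E\norm{\nabla f(\bx_t)}^2/(6dL)$. Summing over $t<T$ proves the upper bound.

For the lower bound, let $f(u,\by)=\frac{4\epsilon}LH\big(L|u|/(2\sqrt\epsilon)\big)$, and choose $u_0>0$ with $f(\bx_0)=R$. This function is $L$-smooth, and its Lipschitz constant is $2\sqrt\epsilon\le\sigma$. Its gradient equals $(2\sqrt\epsilon,0)$ on the half-space $u\ge2\sqrt\epsilon/L$. Since $N\ge4$, the distance from $\bx_0$ to the boundary of this half-space is at least $R/(4\sqrt\epsilon)$.

Inside the half-space, a step decreases $u$ by $\frac{2\sqrt\epsilon}L\,g_1^2/\norm{\bg}^2$, where $g_1$ is the first coordinate of $\bg$. For $d\ge4$, independence of the coordinates gives
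\[
\E\frac{g_1^2}{\norm{\bg}^2}\le\E g_1^2\cdot\E\norm{\bxi^{\by}}^{-2}
=\Big(4\epsilon+\frac{\sigma^2}d\Big)\frac d{\sigma^2(d-3)}\le\frac{20}{\min\{d,S\}},
\]
and the final bound is trivial for $d=3$. Apply Markov's inequality to the total decrease of $u$ up to the exit time. The probability of leaving the half-space within $T$ steps is at most $160T/(N\min\{d,S\})$. This proves the proposition.

In the corollary, the lower bounds are Theorem~\ref{thm:lower} and Proposition~\ref{prop:local}. The upper bounds follow from \eqref{eq:glyder}, Proposition~\ref{prop:local} and Theorem~\ref{thm:upper} with $M=\sigma$, applied at accuracy $\epsilon/2$ and combined with Markov's inequality. \qed

\section{Proofs from Section~\ref{sec:instance}}\label{app:instance}

In this appendix, $O(\cdot)$ hides only universal constants, which do not depend on $C_1$.

\subsection{Proof of Lemma~\ref{lem:function}}

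\paragraph{The staircases.}
Let $k\ge1$, and note that $2b_k<P_k/2$. The function $s_k$ equals $r$ within distance $b_k$ of $P_k\mathbb Z$. On $[2A,3A]$ it is constant on each interval where $\dist(r,P_k\mathbb Z)\ge2b_k$. Hence $s_k$ is smooth, and
\begin{equation}\label{eq:flat}
s_k'(r)=0\qquad\text{if }r\in[2A,3A]\text{ and }\dist(r,P_k\mathbb Z)\ge2b_k .
\end{equation}
It also maps $[2A,3A]$ into itself. Put $D_k=\min\{2^k,K\}$. Then $P_k/b_k\le64D_k$ and $D_k^2\le P_k$, and differentiation gives
\begin{equation}\label{eq:stairs}
|s_k(r)-r|\le P_k/2,\qquad|s_k'|=O(D_k),\qquad|s_k''|=O(D_k^2/P_k).
\end{equation}

\paragraph{Local form of $F$.}
Outside the shell, $F=r+\frac A4\sin\theta$. For a point in the shell, put $h=H(\rho)=r\cos\theta-A$, and define its \emph{level} as the least $k\ge1$ with $h<600P_k$. The level is at most $K$, because $h\le2A$. By \eqref{eq:stairs},
\[
\big|U_j-h/(200P_j)\big|\le1/400\qquad\text{for all }j .
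\]
At level $k$ we therefore have $U_j<1$ for $j>k$ and $U_j>2$ for $j<k$. In a neighborhood of such a point, the sum in \eqref{eq:F} telescopes to give
\begin{equation}\label{eq:localF}
F=\frac A4\sin\theta+s_{k-1}(r)+\big(s_k(r)-s_{k-1}(r)\big)\chi(U_k).
\end{equation}
Since $h\le\rho\le h+1/2$, a point of level $k$ also satisfies
\begin{equation}\label{eq:level}
P_k/4\le\ell\le601P_k,\qquad\text{and}\qquad\rho>1\ \text{ if }k\ge2 .
\end{equation}
Finally, $\nabla f_K=(\partial_uF,\ \partial_vF\cdot\by/\ell)$. Thus $\norm{\nabla f_K}\le\norm{\nabla F}$ everywhere, and
\begin{equation}\label{eq:isometry}
\norm{\nabla f_K}^2=(\partial_rF)^2+(\partial_\theta F/r)^2,\qquad\inner{\nabla r,\nabla f_K}=\partial_rF\qquad\text{when }\rho\ge1 .
\end{equation}

\paragraph{Part (a).}
In the shell, \eqref{eq:localF} shows that $F-\frac A4\sin\theta$ is a convex combination of numbers in $[2A,3A]$. Outside the shell it equals $r\ge A$. So $f_K$ is positive and coercive. Also, $f_K(\bx_0)\le\sqrt{10}A\le4A$.

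\paragraph{Part (b).}
Let $r\ge2A$. If $\rho<1$, every $\chi(U_j)$ vanishes near the point, and $\cos\theta\le(A+\frac12)/(2A)\le9/16$. Hence $|\partial_uF|\ge|\sin\theta|-A/(4r)>1/2$. If $\rho\ge1$ and $r>3A$, then $\partial_rF=1$. If $\rho\ge1$ and the point lies in the shell, then $\cos\theta\ge1/3$. Using \eqref{eq:localF}, $|s_k-s_{k-1}|\le P_k$ and $s_k\le3A$, we obtain
\[
\partial_\theta F\ge\frac A{12}-P_k\cdot2\cdot\frac{3A}{200P_k}>\frac A{20}\ge\frac r{60}.
\]
In the last two cases, \eqref{eq:isometry} gives the claim.

\paragraph{Part (c).}
In the $(u,v)$-plane, $r$ has a unit gradient and a Hessian of norm $1/r$. The functions $\sin\theta$ and $\cos\theta$ have gradients of norm at most $1/r$ and Hessians of norm $O(1/r^2)$. Outside the shell this gives $\norm{\nabla F}\le5/4$ and $\norm{\nabla^2F}=O(1/r)=O(1/\ell)$.

At level $k$, we use \eqref{eq:stairs} and $r\ge2A\ge P_k$. The functions $s_{k-1}(r)$, $s_k(r)$ and $s_k(r)\cos\theta$ have gradients $O(D_k)$ and Hessians $O(D_k^2/P_k)$. Consequently $\chi(U_k)$ has gradient $O(D_k/P_k)$ and Hessian $O(D_k^2/P_k^2)$. The product rule in \eqref{eq:localF}, with $|s_k-s_{k-1}|\le P_k$, now gives
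\begin{equation}\label{eq:derivs}
\norm{\nabla F}=O(D_k),\qquad\norm{\nabla^2F}=O(D_k^2/P_k).
\end{equation}
In particular, $\norm{\nabla f_K}=O(K)$ everywhere.

For $\rho\ne1$, the Hessian of $\by\mapsto H(\norm{\by})$ has norm at most $1/\ell$. The chain rule, \eqref{eq:level} and \eqref{eq:derivs} give
\[
\norm{\nabla^2f_K}\le\norm{\nabla^2F}+\norm{\nabla F}/\ell=O(\min\{1,K^2/\ell\}).
\]
As $\nabla f_K$ is continuous, we may integrate this bound along segments. (A segment contained in $\{\rho=1\}$ is a limit of segments that are not.) This shows that $\nabla f_K$ is $O(1)$-Lipschitz.

It remains to prove the bound with $K^2/\ell(\bx)$. If $\norm{\bar\bx-\bx}\le\ell(\bx)/2$, then $\ell\ge\ell(\bx)/2$ on the segment, and integration gives it. Otherwise, the difference of the two gradients is $O(K)=O(K\norm{\bar\bx-\bx}/\ell(\bx))$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

The quantities $r,\theta,\rho,\ell$ refer to $\bx$, and we write $r'=r(\bx')$. Let $E=\reals\times\spn(\by)$. It contains both $\bx$ and $\nabla r(\bx)$, and $\norm{\nabla r}\le1$. Split $\bg=\nabla f_K(\bar\bx)+\bxi$ as $\bg_E+\bg_\perp$, with $\bg_E\in E$ and $\bg_\perp\perp E$. Since $\norm{\nabla f_K}\le C_0K\le\sigma/3000$,
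\[
\norm{\bg_E}\le\sigma/1500,\qquad\norm{\bg_\perp}\ge0.6\sigma-\sigma/1500\ge\sigma/2 .
\]
Put $\bp=\bg/\norm{\bg_\perp}$ and $\tau=-\lambda\norm{\bg_\perp}$. Then
\begin{equation}\label{eq:direction}
\bx'=\bx+\tau\bp,\qquad\norm{\bp_\perp}=1,\qquad\norm{\bp_E}\le1/750,\qquad\norm{\bar\bx-\bx}\le2B|\tau| .
\end{equation}

\paragraph{Distant points.}
Every point satisfies $\norm{\bx}\le r(\bx)\le\norm{\bx}+A$. If $r>5A$, then $\norm{\bx}>4A$, and \eqref{eq:direction} gives $\norm{\bx'}^2\ge(1-750^{-2})\norm{\bx}^2$. So $r'\ge3A$ and $\Phi(r')=0$. From now on we assume $r\le5A$, which implies $\cos\theta\ge1/5$ and $\ell\le5A$.

\paragraph{Curvature along the step.}
Let $\rho(s)=\norm{\by+s\bp^{\by}}$ and $\phi(s)=H(\rho(s))$. The function $\phi$ is convex and has a Lipschitz derivative. Where $\rho(s)<1$, we have $\phi''(s)=\norm{\bp^{\by}}^2\ge1$. Where $\rho(s)>1$, we have
\[
\phi''(s)=\frac{\norm{\by}^2\norm{\bp^{\by}}^2-\inner{\by,\bp^{\by}}^2}{\rho(s)^3}=\frac{\rho^2}{\rho(s)^3}.
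\]
For $|s|\le\ell/4$ we have $\rho(s)\le\rho+\ell/2\le3\ell/2$, and $\rho(s)>1$ forces $\rho\ge\ell/2$. Thus $\phi''\ge1/(16\ell)$ almost everywhere on this interval. Integrating twice, and using convexity outside the interval, we get
\[
\phi(\tau)-\phi(0)-\phi'(0)\tau\ge
\begin{cases}\tau^2/(32\ell),&|\tau|\le\ell/4,\\ |\tau|/128,&|\tau|>\ell/4.\end{cases}
\]
By Cauchy--Schwarz, $r'\ge u'\sin\theta+v'\cos\theta$, where $u',v'$ are the coordinates of $\bx'$. Hence
\begin{equation}\label{eq:convex}
r'-r\ge\tau\inner{\nabla r(\bx),\bp}+
\begin{cases}\tau^2/(160\ell),&|\tau|\le\ell/4,\\ |\tau|/640,&|\tau|>\ell/4.\end{cases}
\end{equation}

\paragraph{How far a step can advance.}
If $|\tau|>\ell/4$, then \eqref{eq:direction} and \eqref{eq:convex} give $r'\ge r$. Otherwise, put $\nu=\inner{\nabla r(\bx),\nabla f_K(\bx)}$. By Lemma~\ref{lem:function}(c) and \eqref{eq:direction},
\[
|\inner{\nabla r(\bx),\bp}|\le\frac2\sigma\Big(|\nu|+\kappa+\frac{2C_0BK^2|\tau|}{\ell}\Big)
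\le\frac{2(|\nu|+\kappa)}\sigma+\frac{|\tau|}{320\ell},
\]
where we used $\sigma\ge3000C_0BK^2$. Substitute this in \eqref{eq:convex} and minimize over $|\tau|$. With $\nu$ defined as above, in both cases
\[
r'\ge r-\frac{320\ell(|\nu|+\kappa)^2}{\sigma^2}\ge r-q-\frac{3200A\kappa^2}{\sigma^2},
\qquad\text{where }\ q=\frac{640\ell\nu^2}{\sigma^2}.
\]
Since $\Phi$ is nonincreasing and $1$-Lipschitz,
\[
\Phi(r')-\Phi(r)\le|\Gcal\cap[r-q,r]|+3200A\kappa^2/\sigma^2 .
\]

\paragraph{The gates.}
It remains to show that $|\Gcal\cap[r-q,r]|=O(1/\sigma^2)$. We use $\sigma^2\ge C_1^2K^4$ and $b_j\ge P_j/(64K)$, and take $C_1$ large.
\begin{itemize}[leftmargin=*]
\item If $r<2A$, the intersection is empty.
\item If $3A<r\le5A$, then $|\nu|\le5/4$, so $q=O(A/\sigma^2)\le4b_K$. Since $3A\in P_K\mathbb Z$, the set $\Gcal$ does not meet $[3A-4b_K,\infty)$. The intersection is again empty.
\item If $\bx$ has level $1$, then $\ell$ and $|\nu|$ are $O(1)$ by \eqref{eq:level} and \eqref{eq:derivs}. So $q=O(1/\sigma^2)$.
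\item Suppose that $\bx$ has level $k\ge2$. Then $\nu=\partial_rF$ by \eqref{eq:isometry}. If $\nu=0$, then $q=0$. Otherwise, \eqref{eq:localF} shows that $s_j'(r)\ne0$ for some $j\in\{k-1,k\}$, and \eqref{eq:flat} gives $\dist(r,P_j\mathbb Z)<2b_j$. Since $\ell=O(P_j)$ and $|\nu|=O(K)$, we have $q=O(P_jK^2/\sigma^2)\le2b_j$. The whole interval $[r-q,r]$ then lies within $4b_j$ of $P_j\mathbb Z$, so it does not meet $\Gcal$. \qed
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:noise}}

We use the following fact \citep[Theorem~II.13]{davidson}. Consider an $m\times n$ matrix with i.i.d.\ standard Gaussian entries, where $m\ge n$, and let $a>0$. Each of the events $s_{\max}>\sqrt m+\sqrt n+a$ and $s_{\min}<\sqrt m-\sqrt n-a$ has probability at most $e^{-a^2/2}$, where $s_{\max}$ and $s_{\min}$ are the extreme singular values. We always take $a=2\sqrt{\log d}$, so this probability is $d^{-2}$.

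\paragraph{The event.}
Put $m=d-1$ and write $\bxi_t=\frac\sigma{\sqrt d}(\zeta_t,\bz_t)$. Let $Z$ be the $m\times T$ matrix with columns $\bz_0,\dots,\bz_{T-1}$, and let $Z_J$ consist of the columns indexed by $J$. If $c_1$ is small, then $1\le T\le c_1d/\log d$ implies $\sqrt T+a\le\sqrt m/4$ and $3T+1\le d$.

There are $T-1$ dyadic intervals $I\subseteq\{0,\dots,T-1\}$ of length at least two. Let $I^-$ and $I^+$ be the left and right halves of $I$. Let $O_I$ be the orthonormal matrix obtained from $Z_{I^-}$ by Gram--Schmidt. As $Z_{I^+}$ is independent of $Z_{I^-}$, the square matrix $G_I=O_I^\top Z_{I^+}$ has i.i.d.\ standard Gaussian entries. Except with probability $(3T+1)d^{-2}\le1/d$, all of the following hold:
\begin{equation}\label{eq:event}
\tfrac34\sqrt m\le s_{\min}(Z)\le s_{\max}(Z)\le\tfrac54\sqrt m,\qquad
|\zeta_t|\le a\ \text{ for all }t,\qquad
\norm{G_I}\le2\sqrt{|I^-|}+a\ \text{ for all }I .
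\end{equation}
The rest of the proof is deterministic. Part (a) follows from $\frac34\sqrt{m/d}\ge0.6$ and $\frac54\sqrt m+a\sqrt T\le2\sqrt d$.

\paragraph{Part (b).}
We use a dyadic decomposition, as in the proof of the Rademacher--Menshov inequality. Fix an admissible sequence. The matrix $Z$ is injective and each $V_t$ lies in its range, so we can define $W_t=Z^{-1}V_t\subseteq\reals^T$. These subspaces satisfy $W_0=\{0\}$, $\dim W_t\le2$ and $W_{t+1}\subseteq W_t+\spn(\be_t)$, where $\be_t$ is the $t$-th coordinate vector. Two facts follow by induction. First, vectors in $W_t$ are supported on $\{0,\dots,t-1\}$. Second, if $\bw\in W_t$ and $j\le t$, then setting the coordinates of $\bw$ from $j$ onward to zero gives a vector in $W_j$.

For a dyadic interval $I$, restrict the vectors of $W_{\min I^+}$ to the coordinates in $I^-$. Let $Q_I$ be the orthogonal projection of $\reals^{I^-}$ onto the resulting subspace. It has rank at most two. By the second fact,
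\[
Q_I\,\bw|_{I^-}=\bw|_{I^-}\qquad\text{for every }t\in I^+\text{ and every }\bw\in W_t .
\]
The set $\{0,\dots,t-1\}$ is the disjoint union of the halves $I^-$ over those $I$ with $t\in I^+$. For $\bw\in W_t$, Cauchy--Schwarz therefore gives
\[
\inner{\bz_t,Z\bw}^2=\Big(\sum_{I:\,t\in I^+}\inner{Q_IZ_{I^-}^\top\bz_t,\ \bw|_{I^-}}\Big)^2
\le\norm{\bw}^2\sum_{I:\,t\in I^+}\norm{Q_IZ_{I^-}^\top\bz_t}^2 .
\]
Let $\Pi_t$ be the orthogonal projection onto $V_t$. Maximize over $\bw\in W_t$ with $\norm{Z\bw}\le1$, and sum over $t$:
\[
\sum_{t<T}\norm{\Pi_t\bz_t}^2
\le\frac1{s_{\min}(Z)^2}\sum_I\norm{Q_IZ_{I^-}^\top Z_{I^+}}_F^2
\le\frac{2s_{\max}(Z)^2}{s_{\min}(Z)^2}\sum_I\norm{G_I}^2 .
\]
The last step uses the rank of $Q_I$ and the identity $Z_{I^-}^\top Z_{I^+}=Z_{I^-}^\top O_IG_I$. The right-hand side no longer depends on the admissible sequence. By \eqref{eq:event},
\[
\sum_I\norm{G_I}^2\le\sum_I\big(8|I^-|+8\log d\big)\le4T\log_2T+8T\log d\le14T\log d .
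\]
We conclude that
\[
\sum_{t<T}\kappa_t^2=\frac{\sigma^2}d\sum_{t<T}\big(\zeta_t^2+\norm{\Pi_t\bz_t}^2\big)
\le\frac{\sigma^2}d\Big(4+\frac{50}9\cdot14\Big)T\log d\le82c_1\sigma^2 ,
\]
which is at most $(\sigma/3000)^2$ when $c_1$ is small enough. \qed

\end{document}
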